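# Near-Optimal Private Source-Target Clustering, Independent of Dataset Size and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In private Source-Target Clustering (STC), $k$ centers are chosen from a public target dataset of $n$ points in $\mathbb R^d$, and the points of a private source dataset $\mathcal S$ serve as additional free centers. Schnapp & Sabato (2025) gave an $(\varepsilon,\delta)$-differentially private substitute for $\mathcal S$ that preserves all clustering costs up to $\Delta^t(\mathcal S)+\tilde O(\sqrt{dn}/(t\varepsilon))$, where $\Delta^t(\mathcal S)$ is the average distance from a target point to its $t$ nearest source points. We improve both terms, obtaining the error
$$\Delta^t(\mathcal S)-\Delta^1(\mathcal S)+\frac{\operatorname{polylog}(kt/\delta)}{t\varepsilon}.$$
The last term does not depend on the dimension or on the size of either dataset. We also improve the guarantees for pure and concentrated differential privacy. In all three models, the coefficient of $\Delta^t-\Delta^1$ is optimal, and the additive term is optimal up to logarithmic factors. Our main algorithm is not efficient. Assuming local pseudorandom generators, we show that no efficient algorithm attains its guarantee.

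## 1 Introduction

*Differential Privacy* (DP) (Dwork et al., 2006) requires that no single record have much influence on the output of a computation. This is hard to reconcile with objectives that one record can change drastically. *Source-Target Clustering* (de Mathelin et al., 2022) has such an objective. One selects $k$ centers from a target dataset $\mathcal T$, and each target point pays its distance to the nearest selected center or point of a source dataset $\mathcal S$.

Schnapp & Sabato (2025) introduced the variant in which $\mathcal S$ is private and $\mathcal T$ is public. It arises, for instance, when choosing examples to label given a confidential labeled dataset. Their algorithm, Noisy Average Set (NAS), releases a substitute $\mathcal S'$ for $\mathcal S$. Their main theorem (Theorem 5.5 there) bounds $\mathbf{Diff}(\mathcal S,\mathcal S')$, the largest change in the cost of a solution caused by the substitution.

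This bound has two limitations. Its noise term grows polynomially with $n$ and $d$. In addition, its data-dependent term $\Delta^t(\mathcal S)$ is at least the entire cost of every solution, so the bound is also met by an algorithm that never reads $\mathcal S$ (Observation 4.1). In this work, we replace $\Delta^t(\mathcal S)$ by the *gap*
$$\Gamma^t(\mathcal S):=\Delta^t(\mathcal S)-\Delta^1(\mathcal S),$$
and determine the best noise term that can accompany it. The gap is small when the $t$ nearest source points of a typical target are at similar distances from it, however large these distances are.

**Summary of contributions.** Our main result is Theorem 5.4. The table compares it and its variants (Theorems 5.9 and 5.10) with NAS. The logarithms hidden in our bounds involve only $k$, $t$, $\delta$ and the failure probability.

| Privacy | NAS | This work | Necessary noise term |
|---|---|---|---|
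| $(\varepsilon,\delta)$-DP | $\Delta^t+\tilde O\big(\frac{\sqrt{dn}}{t\varepsilon}\big)$ | $\Gamma^t+\tilde O\big(\frac1{t\varepsilon}\big)$ | $\Omega\big(\frac1{t\varepsilon}\big)$ |
| $\varepsilon$-DP | $\Delta^t+\tilde O\big(\frac{dn}{t\varepsilon}\big)$ | $\Gamma^t+\tilde O\big(\frac1{\sqrt{t\varepsilon}}\big)$ | $\Omega\big(\frac1{\sqrt{t\varepsilon}}\big)$ |
| $\rho$-zCDP | $\Delta^t+\tilde O\big(\frac{\sqrt{dn}}{t\sqrt\rho}\big)$ | $\Gamma^t+\tilde O\big(\frac1{t\sqrt\rho}\big)$ | $\Omega\big(\frac1{t\sqrt\rho}\big)$ |

The lower bounds (Theorem 4.3) hold even for algorithms that output only the $k$ centers. Under a cryptographic assumption, polynomial-time algorithms cannot release a substitute with noise term $t^{-1/2-\zeta}$ for any constant $\zeta>0$ (Theorem 4.4). We also give an algorithm based on a single convex program (Theorem 5.11). Its bound depends on $n$, but is smaller than that of NAS for all $n$, $d$ and $t$.

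## 2 Related work

In standard private clustering (Gupta et al., 2010; Ghazi et al., 2020), the private points are the ones being clustered, so the cost is a sum over private records. The average-distance queries of Huang & Roth (2014) also have this form. The STC cost instead involves a minimum over private records. We know of no guarantees for private STC beyond those of Schnapp & Sabato (2025), who also suggested replacing $\mathcal T$ by a coreset to reduce noise.

Our algorithm tests whether balls around target points contain source points. Andoni et al. (2023) and Aumüller et al. (2024) count approximate near neighbors privately, with an additive error polynomial in the number $m$ of private points. The closest tool is PREM (Ghazi et al., 2025), which extends private multiplicative weights (Hardt & Rothblum, 2010) to relative error. Its additive error is polylogarithmic in $m$ under approximate DP, and grows as $\sqrt m$ under pure DP. Under approximate DP, it could replace our Alg. 2 at the price of more logarithmic factors. Alg. 2 follows PREM in updating weights on a set assembled from many queries. Fitzsimons (2026) uses a distribution over sequences of updates for pure DP query release. We treat the test as a tool, and include its analysis for completeness.

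Our discretization combines the perceptron-based covers of Zhang (2002) with centering at the nearest public point, as in terminal embeddings (Narayanan & Nelson, 2019). Our sampling step adapts the dimension-free analysis of clustering by Biau et al. (2008).

Our lower bounds use packing (Hardt & Talwar, 2010), fingerprinting (Tardos, 2008; Bun et al., 2014), and the padding idea of Peter et al. (2024). Encrypting a fingerprinting code with a local generator is due to Ullman (2013). Expressing a local predicate by halfspaces follows Daniely & Vardi (2021). Ghazi et al. (2026) prove computational hardness for private coresets in standard clustering.

## 3 Setting and notation

Let $\mathcal X\subseteq\mathbb R^d$ have diameter at most $1$ under the Euclidean distance $\Delta$. By taking its closure, we may assume that $\mathcal X$ is compact. The target $\mathcal T\in\mathcal X^n$ is public and the source $\mathcal S\in\mathcal X^m$ is private. For $T_k\in\mathcal T^k$, where $k\ge1$ and repetitions are allowed, define
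$$\mathbf{Cost}(\mathcal T,\mathcal S,T_k):=\frac1n\sum_{x\in\mathcal T}\Delta(x,\mathcal S\cup T_k),$$
$$\mathbf{Diff}(\mathcal S,\mathcal S'):=\max_{T_k\in\mathcal T^k}|\mathbf{Cost}(\mathcal T,\mathcal S,T_k)-\mathbf{Cost}(\mathcal T,\mathcal S',T_k)|.$$
The *excess cost* of $T_k$ is its cost minus the minimum cost over $\mathcal T^k$.

Let $r_i(x)$ be the distance from $x$ to its $i$-th nearest point in $\mathcal S$, with $r_i(x)=1$ for $i>m$. Let $\Delta^t(x,\mathcal S):=\frac1t\sum_{i\le t}r_i(x)$, and let $\Delta^t(\mathcal S)$ be its average over $x\in\mathcal T$. The parameter $t$ is public, and all accuracy statements assume $m\ge t$.

Two sources are *neighbors* if they differ by adding or removing one point. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal S_1)\in E]\le e^\varepsilon\Pr[\mathcal A(\mathcal S_2)\in E]+\delta$ for all neighbors and all events $E$. The case $\delta=0$ is called $\varepsilon$-DP. The algorithm is $\rho$-zCDP if, for every $a>1$, the Rényi divergence of order $a$ between its outputs on neighbors is at most $\rho a$. We assume $\varepsilon,\rho\in(0,1]$ and, for approximate DP, $\delta\in(0,1/2]$.

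We use the following facts from Bun & Steinke (2016).

- An $\varepsilon$-DP algorithm is $\varepsilon^2/2$-zCDP, and zCDP parameters add under adaptive composition.
- Adding $\mathcal N(0,\sigma^2I)$ to a function of $L_2$-sensitivity $\lambda$ is $\lambda^2/(2\sigma^2)$-zCDP.
- A $\rho$-zCDP algorithm is $t^2\rho$-zCDP for groups of $t$ points.
- A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

In particular, $(\varepsilon,\delta)$-DP follows from zCDP with the parameter
$$\rho_{\varepsilon,\delta}:=\frac{\varepsilon^2}{9\ln(1/\delta)}.$$

## 4 Lower bounds

In this section, we identify the form that an informative guarantee can take. We begin with the term $\Delta^t(\mathcal S)$.

**Observation 4.1.** *The output $\mathcal S'=\mathcal T$ satisfies $\mathbf{Diff}(\mathcal S,\mathcal S')\le\Delta^1(\mathcal S)\le\Delta^t(\mathcal S)$.*

*Proof.* For every $T_k$, we have $\mathbf{Cost}(\mathcal T,\mathcal T,T_k)=0$ and $0\le\mathbf{Cost}(\mathcal T,\mathcal S,T_k)\le\Delta^1(\mathcal S)$. $\square$

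We therefore measure the error against the gap. A *sanitizer* is an algorithm that outputs $\mathcal S'$. It is *$(C,\alpha)$-accurate* if $\mathbb E[\mathbf{Diff}(\mathcal S,\mathcal S')]\le C\,\Gamma^t(\mathcal S)+\alpha$ for all $\mathcal S$. For an algorithm that outputs $T_k$, we use the same definition with the excess cost. Optimizing against the output of a $(C,\alpha)$-accurate sanitizer gives $(2C,2\alpha)$-accurate centers.

Our sanitizers have $C=1$. No smaller constant is possible as $\alpha,\delta\to0$.

**Observation 4.2.** *Let $\mathcal X=[0,1]$, $\mathcal T=\{0,1\}$ and $k=1$. Every $(C,\alpha)$-accurate $(\varepsilon,\delta)$-DP sanitizer with $C\ge 0$ has $C\ge1-2(1+e^\varepsilon)\alpha-2\delta$.*

*Proof.* Let $\mathcal S_1$ consist of $t$ copies of $1$, and let $\mathcal S_2=\mathcal S_1\cup\{0\}$. Then $\Gamma^t(\mathcal S_1)=0$ and $\Gamma^t(\mathcal S_2)\le1/2$. Let $Z=1/2-\mathbf{Cost}(\mathcal T,\mathcal S',\{1\})\in[0,1/2]$. Accuracy gives $\mathbb EZ\le\alpha$ under $\mathcal S_1$, so privacy gives $\mathbb EZ\le e^\varepsilon\alpha+\delta$ under $\mathcal S_2$. Since $\mathbf{Diff}(\mathcal S_2,\mathcal S')\ge1/2-Z$, we get $C/2+\alpha\ge1/2-e^\varepsilon\alpha-\delta$. $\square$

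Since $\Delta^1(\mathcal S_2)=0$, this example also rules out replacing $\Gamma^t$ by $\min\{\Gamma^t,\Delta^1\}$. Next, we bound the noise term, allowing any constant $C$.

**Theorem 4.3.** *Let $C\ge1$. In each case below, there are a value of $k$ and a target with $n=2k$ and $d=k+1$ on which every private $(C,\alpha)$-accurate algorithm for selecting centers obeys the stated bound.*

1. *For $(\varepsilon,\delta)$-DP with $t\varepsilon\ge1$ and $\delta\le1/(20t)$: $\alpha=\Omega\big(1/(\sqrt C\,t\varepsilon)\big)$, with $k=O(Ct^2\varepsilon^2)$.*
2. *For $\varepsilon$-DP with $t\varepsilon\ge1$: $\alpha=\Omega(1/\sqrt{t\varepsilon})$, with $k=O(t\varepsilon)$.*
3. *For $\rho$-zCDP with $t^2\rho\ge1$: $\alpha=\Omega\big(1/(t\sqrt\rho)\big)$, with $k=O(t^2\rho)$.*

The last lower bound concerns running time. We say that *local pseudorandom generators exist* if, for every $c>1$, there are a constant $\lambda$ and a family of maps $\Phi:\{\pm1\}^w\to\{\pm1\}^{\lceil w^c\rceil}$ with two properties. Each output bit reads $\lambda$ input bits, and polynomial-size circuits distinguish the output on a uniform seed from a uniform string with only negligible advantage.

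**Theorem 4.4.** *Assume that local pseudorandom generators exist, and fix $C\ge1$ and $\zeta\in(0,1/2]$. No polynomial-time sanitizer is $(1,t^{-2})$-DP and $(C,t^{-1/2-\zeta})$-accurate for all large $t$ and all targets and $k$. This holds even when $n,m,d,k\le\operatorname{poly}(t)$.*

Both theorems are proved in Appendix A.

## 5 Algorithms

Section 5.1 presents our algorithm and its approximate DP guarantee. Sections 5.2 and 5.3 treat pure and concentrated DP, and Section 5.4 gives the convex variant.

### 5.1 An Approximate Differentially Private Algorithm

NAS releases a noisy point for each target. Our algorithm, Distance Envelope (DE), releases only upper bounds on distances, and constructs points afterwards. Call $F:\mathcal T^k\to\mathbb R_{\ge0}$ a *$g$-majorant* of $\mathcal S$ if
$$F(T_k)-g\le\mathbf{Cost}(\mathcal T,\mathcal S,T_k)\le F(T_k)\qquad\text{for all }T_k.$$
A majorant can be turned into a dataset with no loss, and without knowing $g$.

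**Observation 5.1.** *Given $F$, choose $\mathcal S'\in\mathcal X^n$ of which $F$ is a $g'$-majorant, with $g'$ as small as possible. If $F$ is a $g$-majorant of $\mathcal S$, then $\mathbf{Diff}(\mathcal S,\mathcal S')\le g$, and every minimizer of $F$ has excess cost at most $g$.*

*Proof.* The datasets in $\mathcal X^n$ whose costs are at most $F$ form a compact set containing $\mathcal T$, so $\mathcal S'$ exists. The $n$ nearest source points of the targets induce the same costs as $\mathcal S$, hence $g'\le g$. The costs of $T_k$ under both $\mathcal S$ and $\mathcal S'$ therefore lie in $[F(T_k)-g,F(T_k)]$. If $\hat T_k$ minimizes $F$, then for every $T_k$,
$$\mathbf{Cost}(\mathcal T,\mathcal S,\hat T_k)\le F(\hat T_k)\le F(T_k)\le\mathbf{Cost}(\mathcal T,\mathcal S,T_k)+g.\qquad\square$$

DE builds a majorant from a sample of the target. It uses the following partition of the domain, whose size does not depend on $d$.

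**Lemma 5.2.** *Let $P\in\mathcal X^N$ and $\theta=2^{-j}$ for an integer $j\ge1$. There is a partition of $\mathcal X$, determined by $P$ and $j$, into at most $N(2^j+1)(2N+1)^{4^j}$ cells, such that any $s,s'$ in one cell satisfy $\Delta(x,s')\le\Delta(x,s)+5\theta$ for all $x\in P$.*

*Proof.* All ties below are broken by fixed rules. For $s\in\mathcal X$, let $x_0$ be its nearest point in $P$, and write $s=x_0+av$ with $a\in[0,1]$ and $\|v\|=1$. For $x\in P$ with $x\ne x_0$, let $e_x=(x-x_0)/\|x-x_0\|$.

Start with $w=0$. While some $x$ and some sign $b$ satisfy $b\langle e_x,v-w\rangle>\theta$, add $\theta be_x$ to $w$. Each step decreases $\|v-w\|^2$ by more than $\theta^2$, so there are at most $4^j$ steps. Assign $s$ to a cell according to $x_0$, $\lceil a/\theta\rceil$ and the sequence of steps. This gives the stated number of cells.

Let $s'=x_0+a'v'$ be in the same cell as $s$. Then $|a-a'|\le\theta$ and $|\langle e_x,v-v'\rangle|\le2\theta$ for all $x\neq x_0$. Fix $x\in P$ and let $D=\Delta(x,s)\le1$. By the choice of $x_0$, we have $a\le D$ and $\|x-x_0\|\le2D$. Hence
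$$\|x-(x_0+av')\|^2=D^2+2a\langle x-x_0,v-v'\rangle\le(1+8\theta)D^2.$$
It follows that $\Delta(x,s')\le(1+4\theta)D+|a-a'|\le D+5\theta$. $\square$

For a failure probability $\gamma\in(0,1)$, set
$$N:=\lceil16k^2t^4\ln(6/\gamma)\rceil,\qquad J:=\lfloor\log_2(2t)\rfloor,\qquad\ell:=\lceil\log_2(4Nt/\gamma)\rceil.$$
Then $t<2^J\le2t$ and $\ell=O(\log(2kt/\gamma))$.

---

**Algorithm 1** Distance Envelope (DE)

**input** $\mathcal S,\mathcal T,k,t,\gamma$, and privacy parameters $\varepsilon_1,\dots,\varepsilon_J$.

1. Draw a sample $P$ of $N$ independent uniform points of $\mathcal T$.
2. For each scale $j=1,\dots,J$:
   - Let $Y_j$ be the set of cells given by Lemma 5.2.
   - For $x\in P$ and $r\in\{2^{-j},2\cdot2^{-j},\dots,1\}$, let $B^j_{x,r}\subseteq Y_j$ be the set of cells contained in the closed ball of radius $r$ around $x$.
   - Run Alg. 2 on these sets, with $\varepsilon_0=\varepsilon_j$, $R=R_j:=5\ell4^j$ and $G=5\ell/\varepsilon_j$.
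3. For $x\in P$, let $u(x)$ be the least $r$ for which some $B^j_{x,r}$ was flagged, or $1$ if there is none.
4. Let $F(T_k):=\frac2t+\frac1N\sum_{x\in P}\min\{u(x),\Delta(x,T_k)\}$.
5. **return** the dataset $\mathcal S'$ of Observation 5.1.

---

For a set $A$ of cells, let $h(A)$ be the number of source points in these cells. For a price function $c$ on cells, let $c(A)=\sum_{y\in A}c(y)$. Given $q$ sets of cells, a *move* replaces $A$ by $A\cup B$ or by $A\setminus B$, where $B$ is one of these sets. A *word* $w$ is a finite sequence over the $2q$ moves, and $A_w$ is the set it produces from $\emptyset$.

---

**Algorithm 2** Emptiness test

**input** $\mathcal S$, a set $Y$ of cells, a list of $q$ subsets of $Y$, and parameters $\varepsilon_0,R,G$.

1. Set $c_1(y)=G/|Y|$ for all $y\in Y$.
2. For $i=1,\dots,R$:
   - Draw a word $w$ with probability proportional to $(4q)^{-|w|}\exp\big(\varepsilon_0(h(A_w)-c_i(A_w))\big)$, and set $A_i=A_w$.
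   - Set $c_{i+1}=2c_i$ on $A_i$, and $c_{i+1}=c_i/2$ outside $A_i$.
3. Flag each listed set $B$ that has $c_i(B\cap A_i)>G$ for some $i$.

---

The draw is an exponential mechanism (McSherry & Talwar, 2007). It is well defined, since $\sum_w(4q)^{-|w|}=2$ and there are finitely many sets $A_w$. For a given $\rho$, we use the parameters
$$\varepsilon_j=\sqrt{2\rho/(JR_j)}.\tag{1}$$

**Theorem 5.3.** *With the parameters (1), DE is $\rho$-zCDP. For $\rho=\rho_{\varepsilon,\delta}$, it is $(\varepsilon,\delta)$-DP.*

*Proof.* The source is used only in drawing the words. Fix $P$ and all previous draws, which determine the current prices. Adding a source point multiplies the weight of each word by $1$ or $e^{\varepsilon_j}$, and multiplies their sum by a factor in $[1,e^{\varepsilon_j}]$. Each draw at scale $j$ is thus $\varepsilon_j$-DP. The composition is zCDP with parameter $\sum_jR_j\varepsilon_j^2/2=\rho$. $\square$

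We now state our main result.

**Theorem 5.4.** *Run DE with the parameters (1) and $\rho=\rho_{\varepsilon,\delta}$. With probability at least $1-\gamma$, its output $\mathcal S'\in\mathcal X^n$ satisfies*
$$\mathbf{Diff}(\mathcal S,\mathcal S')\le\Delta^t(\mathcal S)-\Delta^1(\mathcal S)+O\!\left(\frac{\big(\log(2t)\log(2kt/\gamma)\big)^{3/2}\sqrt{\log(1/\delta)}}{t\varepsilon}\right).$$
*The same bound holds for the excess cost of any minimizer of $F$. The hidden constant is absolute.*

Both errors are always at most $1$. Taking $\gamma=1/(2t)$ therefore gives the same bound in expectation, which matches Observation 4.2 and Theorem 4.3 up to logarithmic factors in the noise term.

The proof uses four lemmas. The first says that no single move improves a drawn set by much.

**Lemma 5.5.** *With probability at least $1-4qRe^{-\varepsilon_0G}$, every round $i$ of Alg. 2 and every listed set $B$ satisfy*
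$$h(B\setminus A_i)\le c_i(B\setminus A_i)+G,\qquad c_i(B\cap A_i)\le h(B\cap A_i)+G.\tag{2}$$

*Proof.* Fix a round and its prices. The inequalities state that no move increases $h(A_i)-c_i(A_i)$ by more than $G$. Call a word bad if its set admits such a move, and map each bad word to its extension by one such move. This map is injective, since deleting the last move inverts it. It multiplies the probability of a word by at least $e^{\varepsilon_0G}/(4q)$. The images have total probability at most $1$, so the bad words have total probability at most $4qe^{-\varepsilon_0G}$. A union bound over the rounds completes the proof. $\square$

**Lemma 5.6.** *Suppose that (2) holds in all rounds and that $R\ge3\log_2(2|Y|)$. Then every flagged set has $h(B)>0$, and every listed set with $h(B)>11G$ is flagged.*

*Proof.* The first claim follows from the second inequality in (2).

Suppose that $B$ is not flagged, so $c_i(B\cap A_i)\le G$ for all $i$. The price of a cell $y\in B$ is then doubled only when it is at most $G$, so it never exceeds $2G$. The number of times it is doubled thus exceeds the number of times it is halved by at most $\log_2(2|Y|)\le R/3$. Hence $y\notin A_i$ in at least $R/3$ rounds. Summing the first inequality in (2) gives
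$$\frac R3\,h(B)\le\sum_ih(B\setminus A_i)\le\sum_ic_i(B\setminus A_i)+RG.$$
By the update rule,
$$0\le c_{R+1}(B)=c_1(B)+\sum_ic_i(B\cap A_i)-\frac12\sum_ic_i(B\setminus A_i).$$
Therefore $\sum_ic_i(B\setminus A_i)\le2G+2RG$, and $h(B)\le9G+6G/R\le11G$. $\square$

**Lemma 5.7.** *For any choice of $\varepsilon_1,\dots,\varepsilon_J>0$, with probability at least $1-\gamma/2$, every $x\in P$ satisfies $u(x)\ge r_1(x)$ and*
$$u(x)\le r_i(x)+6\cdot2^{-j}\qquad\text{for all }j\in[J]\text{ and }i\in[t]\text{ with }i>55\ell/\varepsilon_j.\tag{3}$$

*Proof.* Fix $P$. Since $2^\ell\ge4Nt$, Lemma 5.2 gives
$$2|Y_j|\le6Nt(3N)^{4^j}\le2^{(4^j+2)\ell}.$$
Hence $R_j\ge3\log_2(2|Y_j|)$. Each scale has $q\le2Nt$ sets, and $\sum_jR_j\le27\ell t^2$. By Lemma 5.5, the probability that (2) fails at some scale is at most
$$216Nt^3\ell e^{-5\ell}\le216Nt^3\,2^{-5\ell}\le\gamma/2.$$

Otherwise, Lemma 5.6 applies at all scales. A flagged set $B^j_{x,r}$ implies a source point within distance $r$ of $x$, so $u(x)\ge r_1(x)$.

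For (3), let $r$ be the least multiple of $2^{-j}$ that is at least $\min\{1,r_i(x)+5\cdot2^{-j}\}$. By Lemma 5.2 and the diameter bound, $B^j_{x,r}$ contains the cells of the $i$ nearest source points of $x$. Thus $h(B^j_{x,r})\ge i>11G$ and the set is flagged. This gives $u(x)\le r\le r_i(x)+6\cdot2^{-j}$. $\square$

**Lemma 5.8.** *With probability at least $1-\gamma/2$ over $P$,*
$$\max_{T_k}\Big|\frac1N\sum_{x\in P}\Delta(x,\mathcal S\cup T_k)-\mathbf{Cost}(\mathcal T,\mathcal S,T_k)\Big|\le\frac2t,\qquad\frac1N\sum_{x\in P}\big(\Delta^t(x,\mathcal S)-r_1(x)\big)\le\Gamma^t(\mathcal S)+\frac1t.$$

*Proof.* We use two facts about the Rademacher complexity $\mathfrak R$ (Mohri et al., 2018). For a $[0,1]$-valued class, each one-sided uniform deviation is at most $2\mathfrak R+\sqrt{\ln(1/\gamma')/(2N)}$ with probability $1-\gamma'$. Composition with an $L$-Lipschitz function multiplies $\mathfrak R$ by at most $L$. Since $\min\{a,b\}=(a+b-|a-b|)/2$, the second fact implies that $\mathfrak R$ is subadditive under pointwise minima of classes.

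Place the origin in $\mathcal X$. The functions $x\mapsto\|x\|^2-2\langle x,z\rangle+\|z\|^2$, for $z\in\mathcal X$, have $\mathfrak R\le3/\sqrt N$. The map $a\mapsto\sqrt{\max\{a,t^{-2}\}}$ is $t/2$-Lipschitz, so the functions $x\mapsto\max\{\Delta(x,z),1/t\}$ have $\mathfrak R\le3t/(2\sqrt N)$.

The function $\max\{\Delta(x,\mathcal S\cup T_k),1/t\}$ is a minimum of $k$ such functions and one fixed function. With probability $1-\gamma/3$, its two-sided deviation is therefore at most
$$\frac{3kt}{\sqrt N}+\sqrt{\frac{\ln(6/\gamma)}{2N}}\le\frac1t,$$
uniformly in $T_k$. Removing the truncation changes a deviation by at most $1/t$. The second inequality fails with probability at most $\gamma/6$, by Hoeffding's inequality. $\square$

*Proof of Theorem 5.4.* Assume the events of Lemmas 5.7 and 5.8. With the parameters (1),
$$55\ell/\varepsilon_j=\kappa2^j,\qquad\text{where }1\le\kappa:=55\sqrt{5J\ell^3/(2\rho)}\le87\sqrt{J\ell^3/\rho}.$$
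We claim that $u(x)\le r_i(x)+12\kappa/i$ for all $x\in P$ and $i\in[t]$. If $i\le2\kappa$, this holds because $u(x)\le1$. Otherwise, let $j\ge1$ be the largest integer with $\kappa2^j<i$. Then $j<J$ and $2^{-j}\le2\kappa/i$, so (3) gives the claim.

Averaging over $i$ and using $\sum_{i\le t}1/i\le J$, we obtain
$$r_1(x)\le u(x)\le\Delta^t(x,\mathcal S)+\Lambda\tag{4}$$
with $\Lambda=12\kappa J/t$. For every $T_k$,
$$0\le\min\{u(x),\Delta(x,T_k)\}-\Delta(x,\mathcal S\cup T_k)\le u(x)-r_1(x).$$
Average this over $P$, and apply (4) and Lemma 5.8. The result is
$$0\le F(T_k)-\mathbf{Cost}(\mathcal T,\mathcal S,T_k)\le\Gamma^t(\mathcal S)+\Lambda+5/t.\tag{5}$$
By Observation 5.1, both errors are at most
$$\Gamma^t(\mathcal S)+\frac{1050(J\ell)^{3/2}}{t\sqrt\rho}.\tag{6}$$
Substituting $\rho=\rho_{\varepsilon,\delta}$ proves the theorem. $\square$

### 5.2 A Pure Differentially Private Algorithm

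Each draw in Alg. 2 is already pure DP, so only the division of the privacy budget has to change.

**Theorem 5.9.** *With $\varepsilon_j=\varepsilon/(JR_j)$, DE is $\varepsilon$-DP, and with probability at least $1-\gamma$,*
$$\mathbf{Diff}(\mathcal S,\mathcal S')\le\Gamma^t(\mathcal S)+O\!\left(\log(2kt/\gamma)\sqrt{\frac{\log(2t)}{t\varepsilon}}\right).$$

*Proof.* Privacy follows from basic composition, since $\sum_jR_j\varepsilon_j=\varepsilon$. Now $55\ell/\varepsilon_j=\kappa4^j$, with $\kappa=275J\ell^2/\varepsilon$. For $i\in[t]$ with $i>4\kappa$, the largest $j$ with $\kappa4^j<i$ lies in $[J]$ and satisfies $2^{-j}\le2\sqrt{\kappa/i}$. By (3), $u(x)\le r_i(x)+12\sqrt{\kappa/i}$. This also holds for $i\le4\kappa$, since $u(x)\le1$. Averaging gives (4) with $\Lambda=24\sqrt{\kappa/t}$. Then (5) holds as before, and Observation 5.1 applies. $\square$

### 5.3 Concentrated Differential Privacy

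**Theorem 5.10.** *With the parameters (1), DE is $\rho$-zCDP, and with probability at least $1-\gamma$,*
$$\mathbf{Diff}(\mathcal S,\mathcal S')\le\Gamma^t(\mathcal S)+O\!\left(\frac{\big(\log(2t)\log(2kt/\gamma)\big)^{3/2}}{t\sqrt\rho}\right).$$

*Proof.* Theorem 5.3 and the bound (6) were proved for every $\rho\in(0,1]$. $\square$

### 5.4 A Convex Variant

If a dependence on $n$ is acceptable, the gap can be attained by convex optimization. The output has one extra coordinate, and we identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$.

**Theorem 5.11.** *There is an $(\varepsilon,\delta)$-DP algorithm that solves one convex program of polynomial size and outputs $n$ points $\mathcal S'\subset\mathbb R^{d+1}$ such that, with probability at least $1-\gamma$,*
$$\mathbf{Diff}(\mathcal S,\mathcal S')\le\Gamma^t(\mathcal S)+\frac6{t\varepsilon}\sqrt{n\ln(1/\delta)\ln(2n/\gamma)}.$$

*Proof.* The vector $(\Delta^t(x,\mathcal S))_{x\in\mathcal T}$ has $L_2$-sensitivity at most $\sqrt n/t$. Release it with Gaussian noise of standard deviation $\sigma=\sqrt{n/(2\rho_{\varepsilon,\delta})}/t$. Add $b=\sigma\sqrt{2\ln(2n/\gamma)}$ to each entry, and let $u(x)$ be the positive part of the result. With probability at least $1-\gamma$, all $x\in\mathcal T$ satisfy $r_1(x)\le u(x)\le\Delta^t(x,\mathcal S)+2b$.

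Introduce variables $p_x\in\mathbb R^d$ and $a_x,v_x\ge0$, and let $Q(y,x)=\|y\|^2-2\langle y,p_x\rangle+a_x$. Maximize $\sum_xv_x$ under the convex constraints
$$\|p_x\|^2\le a_x,\qquad Q(x,x)\le u(x)^2,\qquad v_y^2\le Q(y,x)\qquad(x,y\in\mathcal T).$$
Output the points $s'_x=(p_x,\sqrt{a_x-\|p_x\|^2})$. They satisfy $\Delta(y,s'_x)^2=Q(y,x)$, so $v_x\le\Delta(x,\mathcal S')\le u(x)$.

The true nearest neighbors give a feasible solution with $v_x=r_1(x)$. Hence $e(x):=\Delta(x,\mathcal S')-r_1(x)$ has a nonnegative average. The average of its negative part is then at most that of its positive part, which is at most $\Gamma^t(\mathcal S)+2b$. For any $T_k$, substituting $\mathcal S'$ lowers the cost by at most the first average and raises it by at most the second. $\square$

## 6 Conclusions

We showed that all STC costs can be preserved privately up to the gap $\Delta^t(\mathcal S)-\Delta^1(\mathcal S)$ and a noise term independent of $n$, $m$ and $d$. In each of the three privacy models, this noise term is optimal up to logarithmic factors. The results are theoretical: DE has large constants and is not efficient, and we report no experiments. It remains open to determine the exact logarithmic factors, and whether a polynomial-time sanitizer can attain a noise term of $\tilde O(t^{-c})$ for some constant $0<c\le1/2$.

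## A Deferred proofs

Both theorems encode a matrix $z\in\{\pm1\}^{t\times L}$, whose rows we call users, as an STC instance. There are $n=2L$ targets $x_{i,b}$, for $i\in[L]$ and $b\in\{\pm1\}$. User $j$ *covers* $x_{i,b}$ if $z_{ji}=b$. The source consists of points belonging to the users and $t$ background points. An encoding has *margin* $\eta$ if, for some $a$:

- each user has exactly one point at distance $a$ from each target that it covers;
- all other distances between a user's point and a target are at least $a+\eta$;
- the background points are at distance exactly $a+\eta$ from every target;
- distinct targets are at distance at least $a+\eta$ from each other.

Let $\mathrm{mix}$ be the number of nonconstant columns of $z$. A target in a constant column has $r_1=r_t$, and every target has $r_t-r_1\le\eta$. Thus
$$\Gamma^t(\mathcal S)\le\eta\cdot\mathrm{mix}/L.\tag{7}$$
For a set $H$ of exactly $L$ targets, let $\mathrm{miss}$ be the number of uncovered targets outside $H$. The cost of $H$ is $(La+\eta\cdot\mathrm{miss})/(2L)$. At most $L$ targets are uncovered, so for $k=L$,
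$$\text{the excess cost of }H\text{ is }\eta\cdot\mathrm{miss}/(2L).\tag{8}$$
An output with fewer than $L$ distinct centers can be completed to such a set without increasing its cost.

For $\nu\le1/20$, draw the columns independently as follows. With probability $1-\nu$, column $i$ is *hard* and $p_i$ is uniform on $\{0,1\}$. Otherwise it is *soft*, and $p_i=\sin^2\phi_i$ for $\phi_i$ uniform on $(0,\pi/2)$. Given $p_i$, the entries $z_{ji}$ are independent and equal $1$ with probability $p_i$. Note that $\mathbb E[\mathrm{mix}]\le\nu L$.

Let $\xi_{ji}=(\mathbf 1[z_{ji}=1]-p_i)/\sqrt{p_i(1-p_i)}$ in soft columns, and $\xi_{ji}=0$ in hard ones. Define
$$f_i=\mathbf 1[x_{i,-1}\in H]-\mathbf 1[x_{i,1}\in H],\qquad W_j=\sum_if_i\xi_{ji}.$$

**Lemma A.1.** *If $H$ is a randomized function of $z$ and $\mathbb E[\mathrm{miss}]\le L/5$, then $\sum_j\mathbb EW_j\ge\nu L/\pi$.*

*Proof.* If column $i$ is constantly $b$, then $1-bf_i=\mathbf 1[x_{i,-b}\notin H]+\mathbf 1[x_{i,b}\in H]$. The set $H$ contains $L-\mathrm{mix}-\mathrm{miss}$ uncovered targets, and hence $\mathrm{mix}+\mathrm{miss}$ covered ones. The sum of $1-bf_i$ over the hard columns is thus at most $2\,\mathrm{miss}+\mathrm{mix}$.

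Let $g_i(p)=\mathbb E[f_i\mid p_i=p]$, which is a polynomial in $p$. Taking expectations gives
$$(1-\nu)\sum_i\Big(1-\frac{g_i(1)-g_i(0)}2\Big)\le\frac{9L}{20},$$
so $\sum_i(g_i(1)-g_i(0))\ge L$.

Differentiating the product distribution of column $i$ gives $\frac{d}{d\phi}g_i(\sin^2\phi)=2\,\mathbb E[f_i\sum_j\xi_{ji}\mid\phi_i=\phi]$. Integrating over $\phi$, we get $\mathbb E[f_i\sum_j\xi_{ji}]=\nu(g_i(1)-g_i(0))/\pi$. Summing over $i$ proves the lemma. $\square$

*Proof of Theorem 4.3.* Let $k=L$, and let $\mathcal X$ be the ball of radius $1/2$ in $\mathbb R^{L+1}$. Set $x_{i,b}=be_i/2$. User $j$ has the single point $(z_{j1},\dots,z_{jL},0)/(2\sqrt L)$, and the background points equal $e_{L+1}/2$. The target does not depend on $z$, and the margin is
$$\eta=\tfrac12\Big(\sqrt2-\sqrt{2-2/\sqrt L}\Big)\ge1/\sqrt{8L}.$$

*Case 1.* Let $\nu=1/(20C)$ and $L=\lceil100t^2\varepsilon^2/\nu\rceil$. Suppose that $\alpha\le\eta/20$. By (7) and (8), $\mathbb E[\mathrm{miss}]\le2L(C\nu+\alpha/\eta)\le L/5$, so Lemma A.1 applies.

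Define $W'_j$ like $W_j$, but using the output of the algorithm when user $j$ is removed. Given $p=(p_1,\dots,p_L)$, this output is independent of row $j$. Also given $p$, the $\xi_{ji}$ are independent and centered, with variance $1$ in soft columns. Hence $\mathbb EW'_j=0$ and $\mathbb E[(W'_j)^2]\le\nu L$.

Both $|W_j|$ and $|W'_j|$ are at most $\sum_i|\xi_{ji}|$, whose expectation is at most $\nu L$. Condition on $(p,z)$, apply DP to the positive and negative parts, and then average. This gives
$$\mathbb EW_j\le\mathbb EW'_j+(e^\varepsilon-1)\,\mathbb E|W'_j|+2\delta\nu L\le2\varepsilon\sqrt{\nu L}+2\delta\nu L.$$
Summing over $j$ yields $\nu L/\pi\le2t\varepsilon\sqrt{\nu L}+\nu L/10$. This implies $\sqrt{\nu L}<10t\varepsilon$, contradicting the choice of $L$. Therefore $\alpha>\eta/20=\Omega(1/(\sqrt C\,t\varepsilon))$.

*Cases 2 and 3.* Let $K=t\varepsilon$ or $K=t^2\rho$, respectively, and let $L=\lceil16(K+1)\rceil$. Give all users the same uniformly random row, so that $\Gamma^t(\mathcal S)=0$. Let $\mu$ be the joint distribution of $(z,H)$. Let $\mu_0$ be this distribution when the algorithm receives only the background points. By group privacy, $\mathrm{KL}(\mu\|\mu_0)\le K$.

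Let $E$ be the event that $H$ contains at least $3L/4$ uncovered targets. Under $\mu_0$ and given $H$, this number is a sum of $L$ independent indicators with total mean $L/2$. Hoeffding's inequality gives $\mu_0(E)\le e^{-L/8}$. By data processing, $\mu(E)\le(K+\ln2)/(L/8)\le1/2$. Outside $E$ we have $\mathrm{miss}\ge L/4$, so (8) gives $\alpha\ge\eta/16=\Omega(1/\sqrt K)$. $\square$

*Proof of Theorem 4.4.* Suppose that such a sanitizer exists. Let $L=t^3$, $k=n=2L$, $\nu=1/(80C)$ and $w=\lceil t^\zeta\rceil$. Take a generator $\Phi$ with seed length $w$, at least $L$ output bits and constant locality $\lambda$. Draw $z$ as above, draw independent uniform seeds $\sigma_1,\dots,\sigma_t$, and let $y_{ji}=z_{ji}\Phi_i(\sigma_j)$. For $\omega\in\{\pm1\}^\lambda$, write $\Phi_i[\omega]$ for the $i$-th output bit when the bits it reads equal $\omega$.

*The encoding.* Let $M=t\lambda2^\lambda$ and $\beta=\lfloor\sqrt{M/w}\rfloor$. Allocate a block of $w$ coordinates to each pair $(j,\omega)$. All unspecified coordinates below are zero.

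- User $j$ has $2^\lambda$ points. The point $s_{j,\omega}$ equals $\beta\sigma_j$ in block $(j,\omega)$.
- In each block $(j,\omega)$ with $y_{ji}\Phi_i[\omega]=b$, the target $x_{i,b}$ has the pattern $\omega$ in the positions read by $\Phi_i$. This gives at most $M$ nonzero entries. Pad it with ones, in coordinates used by no other point, until its squared norm is $4M$.
- The background points are $t$ copies of a vector with $\beta^2w-2\beta(\lambda-1)$ ones in fresh coordinates.

The inner product $\langle x_{i,b},s_{j,\omega}\rangle$ equals $\beta\lambda$ if $z_{ji}=b$ and $\omega$ agrees with $\sigma_j$ on the positions read by $\Phi_i$. Otherwise it is at most $\beta(\lambda-1)$. The squared distance from a target to the background is $4M+\beta^2w-2\beta(\lambda-1)\le5M$, and the squared distance between distinct targets is at least $6M$.

Divide all points by $\lceil4\sqrt M\rceil$. We obtain a rational encoding of polynomial size in the ball of radius $1/2$, with margin $\eta=\Omega(\beta/M)=\Omega(t^{-1/2-\zeta/2})$.

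*Decoding.* Given $\mathcal S'$, let $v(x)=\min\{\Delta(x,\mathcal S'),a+\eta\}$. Let $H$ consist of the $L$ targets with the largest values of $v$, breaking ties by index. This takes polynomial time.

Match the uncovered targets outside $H$ to distinct covered targets in $H$. Each pair contributes at least $\eta$ to $\sum_x|v(x)-r_1(x)|$. Next, split the targets with $v\ne r_1$ into four classes, according to $b$ and the sign of $v-r_1$. For each class $U$, the solution $\mathcal T\setminus U$ shows that $\sum_{x\in U}|v(x)-r_1(x)|\le n\,\mathbf{Diff}(\mathcal S,\mathcal S')$. Hence
$$\eta\cdot\mathrm{miss}\le8L\,\mathbf{Diff}(\mathcal S,\mathcal S').$$
For large $t$ we have $t^{-1/2-\zeta}\le\eta/80$, so accuracy and (7) give $\mathbb E[\mathrm{miss}]\le L/5$. By Lemma A.1, $\sum_j\mathbb EW_j=\Omega(t^3)$.

*Privacy.* Define $f'_i$ and $W'_j$ by removing the points of user $j$ and keeping the target fixed. The input then depends on $\sigma_j$ only through $\Phi(\sigma_j)$. If this string were uniform, the input would be independent of row $j$ given $p$, and we would have $\mathbb E[(W'_j)^2]\le\nu L$ as before.

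For fixed $z,i,i'$, a randomized circuit of polynomial size computes $f'_if'_{i'}$ from this string. Using the generator therefore changes the expectation of $f'_if'_{i'}$ by at most a negligible amount $\vartheta$. The bound is uniform over $z,i,i'$, since the worst choice can be built into the circuit. As $\mathbb E|\xi_{ji}\xi_{ji'}|\le1$, we get $\mathbb E[(W'_j)^2]\le\nu L+\vartheta L^2=O(L)$.

Each user has $2^\lambda=O(1)$ points. Group privacy, applied conditionally on $p$, $z$ and the seeds, gives
$$\mathbb E|W_j|\le O(1)\cdot\mathbb E|W'_j|+O(t^{-2})\cdot\nu L=O(t^{3/2}).$$
Thus $\sum_j\mathbb EW_j=O(t^{5/2})$, a contradiction for large $t$. $\square$
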